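# On the Finite Convergence of Decomposition Algorithms for Two-Stage Distributionally Robust Disjunctive Programs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bansal and Mehrotra gave two decomposition algorithms for two-stage distributionally robust disjunctive programs with a binary first stage, finitely many scenarios, relatively complete recourse, and a finite procedure for finding a worst-case distribution. We prove their optimality and convergence results from textbook linear programming alone. The first algorithm, for one disjunction with nonempty terms, needs at most as many iterations as there are first-stage solutions, provided its extended formulation includes the bounds on the first-stage variables. The second, for subproblems whose relaxations have finite value, is correct whenever it stops. It stops for facial disjunctions when cuts follow the ordering rule of Jeroslow and of Balas, Ceria and Cornuéjols. The bounds and the ordering rule are absent from the original description, and two small examples show that the results are false without them.

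*Keywords:* distributionally robust optimization, disjunctive programming, L-shaped method, lift-and-project cuts, finite convergence

## 1. Introduction

A disjunctive program minimizes a linear function over a finite union of polyhedra. Bansal and Mehrotra (2019), cited below as BM, use such programs as the recourse problems of a distributionally robust model. Their two-stage distributionally robust disjunctive program (TSDR-DP) is

$$\min_{x\in X}\ f(x):=c^Tx+\max_{p\in\mathfrak P}\sum_{\omega\in\Omega}p_\omega\mathcal Q_\omega(x),\qquad \mathcal Q_\omega(x):=\min\{g_\omega^Ty: y\in\mathcal K_\omega(x)\},$$

where $X=\{x\in\{0,1\}^n:Ax\ge b\}$ and $\mathfrak P$ is a set of probability distributions on $\Omega$. We omit the subscript $\omega$ when the scenario is fixed. The second-stage feasible set is given either in *disjunctive normal form*,

$$\mathcal K(x)=\bigcup_{h\in H}\mathcal K^h(x),\qquad \mathcal K^h(x):=\{y\ge0:W^hy+T^hx\ge r^h\},\tag{1}$$

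or in *conjunctive normal form*,

$$\mathcal K(x)=\Big\{y\in\mathcal K_{LP}(x):\bigwedge_{j=1}^m\ \bigvee_{i\in H_j}d_{ji}(x,y)\ge0\Big\},\qquad \mathcal K_{LP}(x):=\{y\ge0:Wy+Tx\ge r\}.\tag{2}$$

The index sets are finite and the functions $d_{ji}$ are affine. Following BM, we assume throughout that

1. $X\neq\emptyset$.
2. $\mathcal K_\omega(x)\ne\emptyset$ and $\mathcal Q_\omega(x)>-\infty$ for all $x\in X$ and $\omega\in\Omega$.
3. $\Omega$ is finite.
4. A finite procedure maximizes the expectation of given scenario values over $\mathfrak P$.

The main result of BM is that their Algorithm 1, for (1), and their Algorithm 2, for facial instances of (2), solve the TSDR-DP in finitely many iterations. This is the content of their Theorems 5–8, supported by a convex hull description in their Theorem 4. (Numbers and statements refer to the manuscript version.) We prove all five statements, with two corrections.

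- The extended formulation in Algorithm 1 must carry the bounds $x\le\mathbf 1$ into each term of the disjunction.
- Algorithm 2 needs a rule for choosing the disjunction and the earlier cuts from which a new cut is derived. We use the classical one.

Neither correction restricts the instances covered. Section 4 shows that without them Algorithm 1 can return an infeasible point and Algorithm 2 can run forever.

We also fix three routine details. Subproblems are solved to an optimal vertex. The algorithms return the best solution found instead of the last iterate. The convex hull in BM's Theorem 4 is replaced by its closure, which matters only for unbounded sets.

### 1.1 Motivation and earlier work

The proofs in BM rely on the convex hull, projection and sequential convexification theorems of Balas (1979, 1998), and on the convergence theorems of Jeroslow (1980) and Balas et al. (1993). We use none of these. The following ideas are, however, taken from earlier work.

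*The outer loop.* Finiteness through optimality cuts that are valid everywhere and tight at the current binary point goes back to Laporte and Louveaux (1993). See also Bansal et al. (2018) and Zou et al. (2019).

*The extended formulation.* It is due to Balas (1979). Restricting a convexification to the face given by a binary first-stage solution appears in Sherali and Fraticelli (2002) and in BM. Kang and Bansal (2024, Proposition 2) give a multistage version for compact terms.

*The cutting planes.* The closest argument, and the shortest earlier one known to us, is that of Balas et al. (1993, Theorem 3.1) for mixed 0-1 programs. It follows Jeroslow (1980) and is presented in Conforti et al. (2014, Theorem 5.24). From it we take the ordering rule, the descent of a vertex to an earlier relaxation, and the induction over disjunctions.

The simplification consists of three changes.

1. The earlier argument obtains a violated cut by identifying the cut-generating cone with the valid inequalities of a convex hull. We write down a violated cut and its multipliers in one line, (7). The cut is a weakened intersection cut (Balas, 1971). No hull theorem or separation theorem is involved, and empty or unbounded terms of (2) need no separate treatment.
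2. We count optimal faces of the cut-generating program instead of its extreme points, so any optimal solution may be used.
3. We count cuts and feasible iterations separately. This replaces the case analyses of BM's Theorems 5–8 by a single lemma, and the first-stage solution may change freely between cuts.

### 1.2 Organization of this paper

Section 2 lists the linear programming facts that we use. Section 3 describes the algorithms and contains the proofs. Section 4 gives the two counterexamples, and Section 5 concludes.

## 2. Necessary Background on Linear Programming

We call an affine function $a$ a *row* when it stands for the inequality $a(z)\ge0$. For a finite set $R$ of rows, $\operatorname{cone}(R)$ is the set of their nonnegative combinations. The following facts are standard (Schrijver, 1986, Chapters 7 and 8).

**(F1)** A linear program with nonnegative variables and finite value has an optimal vertex. If its right-hand side is affine in a parameter $x$, an optimal dual solution at $x^*$ gives an affine function of $x$ that never exceeds the optimal value and equals it at $x^*$.

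**(F2)** A point of a polyhedron is a vertex if and only if it is the midpoint of no nondegenerate segment in the polyhedron. The defining rows that vanish at a vertex span all affine functions that vanish there.

**(F3)** A polyhedron has finitely many faces, and the optimal set of a linear program is one of them. If a face contains the midpoint of a segment in the polyhedron, it contains the segment.

**(F4)** Finitely generated cones and projections of polyhedra are polyhedra.

## 3. Decomposition Algorithms for TSDR-DPs

Both algorithms keep, for each scenario, a linear *subproblem* with objective $g_\omega^Ty$ and right-hand side affine in $x$. They share the following loop, in which $\epsilon\ge0$ is a tolerance.

---

**The loop of Algorithms 1 and 2**

1. Set $l\leftarrow1$ and $UB\leftarrow\infty$, and choose $x^1\in X$.
2. For each $\omega$, solve the subproblem at $x^l$. In Algorithm 2, if the solution is not in $\mathcal K_\omega(x^l)$, add one cut and solve again. Let $y^l_\omega$ be the $y$-part of the resulting vertex, and let $L^l_\omega$ be the affine function from (F1).
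3. Find $p^l\in\mathfrak P$ maximizing $\sum_\omega p_\omega g_\omega^Ty^l_\omega$. Put $f_l(x):=c^Tx+\sum_\omega p^l_\omega L^l_\omega(x)$.
4. If $y^l_\omega\in\mathcal K_\omega(x^l)$ for all $\omega$, call the iteration *feasible*. If, in addition, $f_l(x^l)<UB$, set $UB\leftarrow f_l(x^l)$ and store $(x^l,\{y^l_\omega\})$ as the incumbent.
5. Set $LB\leftarrow\min_{x\in X}\max_{k\le l}f_k(x)$, and let $x^{l+1}$ be a minimizer.
6. If $UB-LB\le\epsilon$, return the incumbent. Otherwise increase $l$ by one and go to Step 2.

---

Step 5 minimizes over a finite set, so by Assumption 4 each iteration is a finite computation. BM also test the gap after Step 4. That test can only end a run sooner, with the same guarantee.

**Lemma 1.** *Suppose that every subproblem has finite value at most $\mathcal Q_\omega(x)$ at every $x\in X$. Then there are at most $|X|$ feasible iterations, and any returned solution is feasible and $\epsilon$-optimal.*

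*Proof.* By (F1), $L^k_\omega\le\mathcal Q_\omega$ on $X$ and $L^k_\omega(x^k)=g_\omega^Ty^k_\omega$. Since $p^k\in\mathfrak P$, we have $f_k\le f$ on $X$, and hence $LB\le\min_Xf$.

If iteration $k$ is feasible, then also $g_\omega^Ty^k_\omega\ge\mathcal Q_\omega(x^k)$. Equality follows, and the choice of $p^k$ gives $f_k(x^k)=f(x^k)$. Thus $UB$ is the true cost of the incumbent, which proves the second claim.

If iteration $k$ is feasible and $x^{l+1}=x^k$ for some $l\ge k$, then $LB\ge f_k(x^k)\ge UB$, and the run ends in iteration $l$. So feasible iterations have distinct first-stage solutions. □

It remains to bound the number of iterations that are not feasible.

### 3.1 Decomposition algorithm for general TSDR-DPs

Consider (1) and assume, as BM do in their Section 2.1, that $\mathcal K^h_\omega(x)\ne\emptyset$ for all $h$, $\omega$ and $x\in X$. The subproblem of Algorithm 1 has the constraints

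$$\begin{gathered}y=\sum_{h\in H}y^h,\qquad x=\sum_{h\in H}x^h,\qquad\sum_{h\in H}\lambda_h=1,\\ W^hy^h+T^hx^h\ge\lambda_hr^h,\qquad y^h\ge0,\qquad\lambda_h\ge0,\qquad0\le x^h\le\lambda_h\mathbf 1\qquad(h\in H).\end{gathered}\tag{3}$$

This is formulation (11) of BM, applied after the redundant inequalities $x\le\mathbf 1$ have been appended to the second stage.

**Theorem 1.** *For $x\in X$, the projection of (3) onto $y$ is the closed convex hull of $\mathcal K(x)$. Every vertex of (3) has $y\in\mathcal K(x)$.*

*Proof.* If $x_i=0$, the nonnegative numbers $x^h_i$ sum to zero. If $x_i=1$, the nonnegative numbers $\lambda_h-x^h_i$ sum to zero. Hence $x^h=\lambda_hx$. So (3) says that $y=\sum_h y^h$, that $\sum_h\lambda_h=1$, and that each block $(y^h,\lambda_h)$ lies in the cone

$$\{(y,\lambda)\ge0:W^hy\ge\lambda(r^h-T^hx)\},$$

whose section at $\lambda=1$ is $\mathcal K^h(x)$.

Using a single nonzero block shows that the projection contains $\mathcal K(x)$. Being a polyhedron, it contains the closed convex hull. Conversely, fix points $\bar y^h\in\mathcal K^h(x)$. For $\delta>0$ we have $(y^h+\delta\bar y^h)/(\lambda_h+\delta)\in\mathcal K^h(x)$, and therefore

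$$\frac{y+\delta\sum_h\bar y^h}{1+\delta|H|}\in\operatorname{conv}\mathcal K(x).$$

Letting $\delta\to0$ proves the first claim.

At a vertex, choose $h$ with $\lambda_h>0$. Multiply block $h$ by $1\pm(1-\lambda_h)$ and every other block by $1\mp\lambda_h$. This gives two solutions of (3) whose midpoint is the vertex. They must coincide, so the other blocks vanish and $y=y^h\in\mathcal K^h(x)$. □

**Theorem 2** (Optimality and Convergence Result). *If all terms of (1) are nonempty, Algorithm 1 with subproblems (3) returns an $\epsilon$-optimal solution after at most $|X|$ iterations. For $\epsilon=0$ the solution is optimal.*

*Proof.* By Theorem 1, each subproblem has value $\mathcal Q_\omega(x)$ and every iteration is feasible. Apply Lemma 1. □

### 3.2 Decomposition algorithm for TSDR-DPs with facial second stage

Consider (2). The subproblem of Algorithm 2 starts as the minimization of $g^Ty$ over $\mathcal K_{LP}(x)$. We assume that this has finite value for each $x\in X$, as BM's pseudocode presupposes.

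**Definition 1.** The second stage is *facial* if, for all $x\in X$ and all $j,i$, the set $\{y\in\mathcal K_{LP}(x):d_{ji}(x,y)\ge0\}$ is a face of $\mathcal K_{LP}(x)$, possibly empty.

This holds in particular if the disjunctions are facial jointly in $(x,y)$.

#### 3.2.1 Solving subproblems using parametric cuts

Fix a scenario, write $z=(x,y)$, and let $D_j$ be the set of points satisfying disjunction $j$. A cut derived from disjunction $j$ has *level* $j$. Let $R_0$ consist of the rows of

$$Ax\ge b,\qquad0\le x\le\mathbf 1,\qquad Wy+Tx\ge r,\qquad y\ge0.$$

Let $R_j$ consist of $R_0$ and the current cuts of level at most $j$, and let $P_j$ be the polyhedron defined by $R_j$. The subproblem at $x^*$ is the minimization of $g^Ty$ over the section $x=x^*$ of $P_m$. Put

$$C_j:=\bigcap_{i\in H_j}\operatorname{cone}\big(R_{j-1}\cup\{d_{ji}\}\big).$$

**Ordering rule.** To cut off a point $z^*$, take the largest $j$ with $z^*\notin D_j$, and add any optimal solution of

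$$\min\{\phi(z^*):\phi\in C_j\cap\mathcal N\}.\tag{4}$$

Here $\mathcal N$ is a fixed polyhedron that truncates the cone. By this we mean that the minimum is attained and that every $\phi\in C_j$ with $\phi(z^*)<0$ has a positive multiple in $\mathcal N$. Any polytope with the origin in its interior qualifies.

BM allow any violated disjunction and use $R_m$ in place of $R_{j-1}$. Thus (4) is their cut-generating program (24) with the multipliers of cuts of level at least $j$ set to zero.

Rows are never deleted, so $C_j$ only grows and always contains the cuts of level $j$. Hence, at all times,

$$R_j\subseteq\operatorname{cone}\big(R_{j-1}\cup\{d_{ji}\}\big)\quad\text{for every }i\in H_j,\tag{5}$$

and consequently

$$P_{j-1}\cap D_j\subseteq P_j.\tag{6}$$

**Lemma 2.** *Suppose that the second stage is facial. Let $y^*\notin\mathcal K(x^*)$ be a vertex of the subproblem at $x^*\in X$. Then the ordering rule produces a cut that is violated by $z^*=(x^*,y^*)$.*

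*Proof.* Let $j$ be the index chosen by the rule. We first show that $z^*$ is a vertex of $P_j$. Take a segment in $P_j$ with midpoint $z^*$. Since $x^*$ is binary, $x=x^*$ along the segment. For each $k>j$, the point $y^*$ lies in one of the faces that make up disjunction $k$, so by (F3) the segment lies in $D_k$. Applying (6) for $k=j+1,\dots,m$ places the segment in $P_m$. Since $y^*$ is a vertex of the subproblem, the segment is a single point.

Let $a_1,\dots,a_s$ be the rows of $R_j$ that vanish at $z^*$. For $i\in H_j$, put $e_i:=d_{ji}/|d_{ji}(z^*)|$, so that $e_i(z^*)=-1$. By (F2), $1+e_i=\sum_t\mu_{it}a_t$ for some reals $\mu_{it}$. With $M:=\max_{i,t}\mu_{it}$,

$$\phi:=M\sum_ta_t-1=e_i+\sum_t(M-\mu_{it})\,a_t\qquad\text{for every }i\in H_j.\tag{7}$$

The left expression gives $\phi(z^*)=-1$. The right expression and (5) give $\phi\in C_j$. So the value of (4) is negative. □

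**Lemma 3.** *The ordering rule adds only finitely many violated cuts.*

*Proof.* Otherwise, let $j$ be the lowest level that receives infinitely many. From some time on, $R_{j-1}$ is fixed, and so is the polyhedron $C_j\cap\mathcal N$. The optimal set of each later program (4) of level $j$ is a face of this polyhedron. No face occurs twice: all its members are negative at the current point, whereas a cut taken from it earlier would be nonnegative there. This contradicts (F3). □

#### 3.2.2 Optimality and finite convergence

**Theorem 3** (Optimality and Convergence Result). *Consider (2), and suppose that the initial subproblems have finite value for all $x\in X$.*

*(a) For arbitrary disjunctions, with or without the ordering rule, any solution returned by Algorithm 2 is $\epsilon$-optimal.*

*(b) If the second stage is facial in every scenario, Algorithm 2 with the ordering rule stops after finitely many iterations. For $\epsilon=0$ it returns an optimal solution.*

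*Proof.* A point that satisfies the current rows and all disjunctions satisfies some $d_{ji}\ge0$ for each $j$, and hence satisfies the next cut. So no feasible point is ever removed, and Lemma 1 applies. This proves (a).

In (b), every iteration that is not feasible adds a violated cut, by Lemma 2. There are finitely many such iterations by Lemma 3 and the finiteness of $\Omega$. There are at most $|X|$ other iterations by Lemma 1. □

**Remark 1.** For sequentially convexifiable programs that are not facial, BM state optimality (their Theorem 7, our part (a)) but not finiteness. Their argument uses this hypothesis to obtain a finite list of valid parametric cuts after whose addition every subproblem vertex is feasible. Given such a list, finiteness follows with one safeguard: whenever (4) yields no violated cut, add the next unused member of the list to $R_0$. Since $R_0$ changes only finitely often, the proof of Lemma 3 still applies. Every iteration that is not feasible still adds a cut, so the algorithm stops.

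## 4. Necessity of the Two Corrections

Both examples have one scenario, $c=0$ and a single first-stage solution, and both satisfy Assumptions 1–4.

**Example 1** (Algorithm 1 without the bounds). Let $X=\{1\}$ and

$$\mathcal Q(x)=\min\{y:0\le y\le2,\ (y\ge x)\vee(y\ge2-x)\}.$$

Then $\mathcal K(1)=[1,2]$. If the constraints $x^h\le\lambda_h$ are omitted from (3), as in formulation (11) of BM, then

$$(\lambda_1,x^1,y^1)=(\tfrac12,0,0),\qquad(\lambda_2,x^2,y^2)=(\tfrac12,1,0)$$

is a solution with $y=0$. So the projection exceeds $\operatorname{conv}\mathcal K(1)$, and the algorithm reports the infeasible point $y=0$ as optimal. □

Disjunctive cutting plane methods are known to need care for convergence; see Blair (1979) and Sen and Sherali (1985). The next example shows a failure within the exact setting of BM.

**Example 2** (Algorithm 2 without the ordering rule). Let $X=\{0\}$, described by $-x\ge0$. Let $\mathcal N$ consist of the affine functions with all coefficients in $[-1,1]$. With $\gamma=1$, the second stage is

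$$\begin{aligned}\min\ &-w\\ \text{s.t. }\ &u,v,w\ge0,\qquad w=3u+3v,\qquad u+2v\le\gamma,\\ &(u\le0\ \vee\ w\le0)\ \wedge\ (v\le0\ \vee\ w\le0).\end{aligned}$$

The relaxation is a triangle, every term defines a nonempty face, and only the origin is feasible. We run the algorithm with BM's cone, which uses all current rows. Since $\pm x$ and $\pm(w-3u-3v)$ are rows, we may compute modulo these functions, and we write $\equiv$ for this.

The unique optimum of the relaxation is $z=(\gamma,0,3\gamma)$, which violates only the first disjunction. Put $\phi:=\gamma-u+v-w$. Then

$$\phi\equiv(\gamma-u-2v)+3(-u)\equiv(\gamma-u-2v)+3v+(-w).$$

So $\phi$ lies in the cone. It also lies in $\mathcal N$, and $\phi(z)=-3\gamma$.

The point $z'=(0,\gamma/2,3\gamma/2)$ satisfies all current rows and the first disjunction. Hence every normalized member $\chi$ of the cone satisfies

$$\chi(z)\ge\chi(z')-\|z-z'\|_1\ge-3\gamma.$$

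Equality forces the coefficients of $(u,v,w)$ to be $(-1,1,-1)$ and $\chi(z')=0$. So, up to a multiple of $x$, the only optimal cut is $\phi$.

Now $\phi\equiv2(\gamma/2-v-2u)$, and this cut makes $u+2v\le\gamma$ redundant. The new relaxation is the old one with $u$ and $v$ exchanged and $\gamma$ halved. Redundant rows do not affect the argument, so it repeats forever. No iteration is feasible, $UB$ remains infinite, and the algorithm does not stop for any $\epsilon$. □

## 5. Conclusion and Future Work

With the two corrections, the results of BM follow from a short count. Feasible iterations never share a first-stage solution. Every iteration of Algorithm 1 is feasible. For facial programs, every other iteration of Algorithm 2 adds one of finitely many cuts.

Example 2 shows that some restriction on cut generation is needed, but not that the ordering rule is the weakest one. It would be useful to know which other rules, in particular ones that keep all earlier cuts in the cut-generating program, admit an equally short proof.
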